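# Learning from Aggregated Data: Curated and Random Bags Together Match Any Label Release

Claude

*Autonomous unpublished manuscript*

## Abstract

To protect their users, platforms often publish labels only as averages over bags of examples. Chen, Fu, Karbasi and Mirrokni showed that such averages give exact gradients when the loss is semilinear and the model is additive over the columns that define the bags. We prove a lossless learning theorem with neither assumption. Take any mechanism that reveals at most $b$ bits about $N$ binary labels. We show that $O_\eta(b\log N)$ curated bags and $O_\eta(b)$ random bags, chosen without seeing the labels, estimate each derivative of every loss and every model with at most $1+\eta$ times the worst-case error attainable from that mechanism. Whatever the mechanism determines exactly is recovered exactly from $2b$ curated bags. Neither curated bags nor uniformly random bags achieve the general guarantee alone. We also determine, up to logarithms, how many bags two-layer ReLU networks require.

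## 1 Introduction

Advertising and measurement platforms increasingly withhold individual labels, such as whether a user made a purchase, and report averages over bags of users. A learner who sees the features and these averages would like to train as if it had the labels. The main theorem of Chen et al. [1, Theorem 1] says that this is possible under two conditions. The loss must be semilinear, meaning that label and prediction interact only through a term $T(y)^\top\hat y$. The model must be a sum of sub-models, each reading only columns that are constant within the bags of some released partition. The aggregate labels then determine the training gradient.

These conditions exclude even a single ReLU unit on all columns, and they cannot simply be dropped. The derivative in the bias of that unit reveals the label sum over a halfspace, so moving the halfspace exposes the labels one at a time. A general theorem must therefore ask whether bags lose anything against the best release that reveals a given amount of information. We show that they lose essentially nothing in accuracy, at a polylogarithmic cost in information.

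- **Exact gradients.** Additivity is necessary for bags built from the original columns (Proposition 1). With derived columns, $2b$ curated bags recover every derivative that a $b$-bit release determines, for any loss and model (Proposition 2).
- **All gradients.** One collection of curated and random bags matches a given release within a factor $1+\eta$, for all losses, models and parameter values (Theorem 1). Both kinds of bags are needed (Proposition 3).
- **Explicit rates.** Classes with polynomial covering numbers need polynomially fewer bags than examples to make the aggregation error negligible against the sampling error. The exponent is sharp for two-layer ReLU networks (Theorem 2).

Theorem 1 is an existence result, and we do not claim that its bags can be found efficiently. Appendix A comments on societal impact. The remaining appendices contain the longer proofs.

## 2 Related Work

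Feature-based aggregation was studied by Diemert et al. [2] and by Gilotte et al. [3], who fit log-linear models to contingency tables. Javanmard et al. [4] build bags adaptively for generalized linear models. To our knowledge, [1] remains the most general lossless result. For uniformly random bags, risk bounds appear in [1, 5, 6, 7]. Applebaum et al. [8] cover general losses, with agnostic excess risk of order $n^{-1/2}$ from $n$ bags. These works analyze particular bagging procedures, whereas we compare bags with all release mechanisms.

Comparisons of this kind are known for differentially private linear queries, where volume gives lower bounds [9, 10], and for turnstile streaming algorithms, which can be converted to linear sketches [11]. Our benchmark need be neither differentially private nor updatable.

We borrow several tools. Combining a deterministic projection with random measurements is standard in Monte Carlo approximation [12, 13], and our random bags adapt the sign sketch of [14]. The proof of Theorem 1 uses regularized Lewis weights [15], a zonotope volume comparison in the spirit of Ball [16], dissociated sets [17], and a splitting argument of Kadec–Pełczyński type [18]. The lower bound in Theorem 2 applies Alexander's discrepancy method [19]. Discrepancy was used for related reconstruction and space bounds in [20, 21].

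## 3 Lossless Learning for Arbitrary Losses and Models

The features $x_1,\dots,x_N$ are public and the label vector $y\in\{0,1\}^N$ is hidden. Other label sets are treated in Corollary 2. We write $[N]=\{1,\dots,N\}$ and measure information in bits. Failure probabilities $\delta$ lie in $(0,1/2]$.

### 3.1 Bags and Slopes

A *bag* is a known subset of $[N]$. Its aggregate label is its mean label, or equivalently its label sum. As in [1], bags may overlap. A *curated bag* is a set $\{j:\phi(x_j)=1\}$, where the binary column $\phi$ is designed without the labels. A *random bag* is drawn independently of the labels, with inclusion probabilities that may vary among examples.

For any loss $\ell$, model $f$ and parameter coordinate $\beta_l$, define the *slope function*
$$s(x)=\partial_{\beta_l}\big[\ell(1,f(x;\beta))-\ell(0,f(x;\beta))\big].$$
Then
$$\partial_{\beta_l}\frac1N\sum_j\ell(y_j,f(x_j;\beta))=\partial_{\beta_l}\frac1N\sum_j\ell(0,f(x_j;\beta))+\langle g,y\rangle,\qquad g_j=\frac{s(x_j)}N .$$
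Only $\langle g,y\rangle$ is unknown to the learner. Empirical risks have the same form. We call $g\in\mathbb R^N$ a *slope vector* if $g_i=g_j$ whenever $x_i=x_j$.

Under the hypotheses of [1], slope functions are additive. The original columns can handle nothing else.

**Proposition 1.** *Let $\mathcal X$ be a finite product of vocabularies and $\mathcal C$ a family of column sets. For each $C\in\mathcal C$, group the examples by $x_C$. These bags determine a derivative on every dataset if and only if its slope function has the form $s(x)=\sum_{C\in\mathcal C}s_C(x_C)$.*

*Proof.* Each $s_C$ is constant on the bags of $C$, which gives sufficiency. The additive functions are spanned by $0/1$ vectors in $\mathbb R^{\mathcal X}$, so their orthogonal complement is spanned by integer vectors. If $s$ is not additive, one such vector $z$ has $\langle s,z\rangle\ne0$. Take $|z_x|$ copies of each $x$. The labelings $1\{z_x>0\}$ and $1\{z_x<0\}$ have equal aggregate labels and different derivatives. ∎

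### 3.2 Label Release Mechanisms

**Definition 1 (Leakage and error).** A *mechanism* $\mathcal M$ is any randomized map from $y$ to an output $R$. It may depend on the features. Its *leakage* is the supremum of $I(y;R)$ over all distributions of $y$. Its *error* on $g$ is
$$\operatorname{err}(g)=\inf_{\psi}\ \max_{y\in\{0,1\}^N}\mathbb E\,|\psi(R)-\langle g,y\rangle|,$$
where $\psi$ ranges over all decoders.

The function $\operatorname{err}$ is a seminorm. Examples of mechanisms include randomized response, a subsample of the labels, and a quantized model trained on the true labels. Releasing the aggregate labels of $n$ bags has leakage at most $n\log_2(N+1)$.

### 3.3 Bags Match Every Mechanism

The exact case has a short proof, which also shows where the curated bags come from.

**Proposition 2 (Lossless aggregate learning, exact version).** *If $\mathcal M$ has leakage at most $b$, there are at most $2b$ curated bags whose indicators span every slope vector with $\operatorname{err}(g)=0$.*

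*Proof.* Let the rows of $A$ be a basis of these slope vectors. Choose a maximal set $J$ of columns whose $2^{|J|}$ subset sums are distinct. Let $y$ be uniform on $\{0,1\}^J$ and zero elsewhere. Then $Ay$ determines $y$, so $y$ can be decoded from $R$ with arbitrarily small error probability. Fano's inequality gives $|J|\le b$.

By maximality, every column is a combination of the columns in $J$ with coefficients in $\{0,\pm1\}$. Using the same coefficients for equal columns gives $A=A_JC$ with $C\in\{0,\pm1\}^{J\times N}$. Each row of $C$ is the difference of the indicators of two curated bags. ∎

The general case also uses the following random bags. For weights $\omega\in[0,\infty)^N$, write $\omega(D)=\sum_{j\in D}\omega_j$ and $\|v\|_\omega^2=\sum_jv_j^2/\omega_j$, with $0/0=0$.

**Algorithm 1: $\mathsf{RandomBags}(\omega)$.**

1. Start with one cell for each $j$ with $\omega_j>0$. While two cells have combined weight at most $1$, merge them.
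2. For $j$ in a cell $D$, set $q_j=\omega_j/\max_{i\in D}\omega_i$. Independently draw $\zeta_j=+1$ or $-1$ with probability $q_j/2$ each, and $\zeta_j=0$ otherwise.
3. For each cell $D$, output the bags $\{j\in D:\zeta_j=1\}$ and $\{j\in D:\zeta_j=-1\}$.

**Theorem 1 (Lossless aggregate learning, general version).** *Let $\mathcal M$ have leakage at most $b$, where $b\ge1$, and let $\eta\in(0,1]$. There are $O(b\log(2N/\eta))$ curated bags, $O(b/\eta^6)$ pairwise disjoint random bags, and estimators $\hat\theta_g$ computed from their aggregate labels, such that*
$$\sqrt{\mathbb E\big(\hat\theta_g-\langle g,y\rangle\big)^2}\ \le\ (1+\eta)\operatorname{err}(g)$$
*for every slope vector $g$ and every $y\in\{0,1\}^N$. If the random bags are drawn $O(\log(1/\delta))$ times, then for each $g$ and $y$ the median estimate has error at most $(1+\eta)\operatorname{err}(g)$ with probability at least $1-\delta$. All constants are absolute.*

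The same bags serve every loss and model, and no bound on the gradients is assumed. For fixed $\eta$ they leak $O(b\log^2(2N))$ bits. Hence, for any prescribed accuracies, the least number of bags and the least leakage of any mechanism agree up to logarithmic factors and a $1+\eta$ change in accuracy.

The proof writes each $g$ as $w+v+u$. The curated bags give $\langle w,y\rangle$ exactly, and the random bags estimate $\langle v,y\rangle$ with small variance. On the last part we replace every label by $1/2$, which costs $\|u\|_1/2$. The main work is to arrange that $\mathcal M$ must also pay nearly this cost.

Gradient descent chooses its iterates from the released data, so it calls for a guarantee at all parameter values simultaneously.

**Corollary 1.** *Let $\mathcal G$ be a set of slope vectors, let $\epsilon>0$, and let $\mathcal M$, $b$ and $\eta$ be as in Theorem 1.*

*(a) Suppose $\operatorname{err}\le\epsilon$ on $\mathcal G$, and $\mathcal G$ contains an $\eta\epsilon$-net in $\ell_1$ of size $P$. Then $O_\eta(b\log(NP/\delta))$ bags estimate all of $\mathcal G$ simultaneously within $(1+2\eta)\epsilon$, with probability at least $1-\delta$.*

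*(b) Suppose a decoder for $\mathcal M$ is $\epsilon$-accurate on all of $\mathcal G$ simultaneously with probability at least $1/2$, for every $y$. Then $O(b^2+b\log(N/\delta))$ bags are $14\epsilon$-accurate on all of $\mathcal G$ simultaneously, with probability at least $1-\delta$.*

If the slopes are Lipschitz in a bounded $p$-dimensional parameter, $\log P$ is of order $p\log(1/(\eta\epsilon))$. Part (b) has no dependence on the number of parameters.

**Corollary 2.** *Allow any label set, and let bags report the mean of a transform $T(y)\in\mathbb R^K$. Consider derivatives whose unknown part is $\sum_j\langle G(x_j),T(y_j)\rangle$, and a mechanism with leakage at most $b$, where $b\ge1$. Then $2Kb$ curated bags recover every such derivative on which the mechanism has zero error. If $T$ has compact range, $O(Kb\log 2N)$ bags estimate each such derivative with $O(K)$ times the error of the mechanism.*

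This form covers every semilinear loss, and every loss on $K+1$ classes, with an arbitrary model.

## 4 Learnability Under Curated and Random Bags

Chen et al. treat curated and random bags as alternatives. Neither is enough for Theorem 1.

**Proposition 3.** *Let the features be distinct and $N$ be even.*

*(a) Any $n\le N/(6\log_2(N+1))$ fixed bags have error at least $1/8$ on some $g$ with $\|g\|_\infty\le1/N$. For every positive integer $b$, a mechanism with leakage at most $b$ has error at most $b^{-1/2}$ on all such $g$.*

*(b) One curated bag gives the label sum over a fixed half of the data. A family of $n$ random bags whose law is invariant under permuting the examples has zero error on this sum only if $n\ge N/\log_2(N+1)$.*

Used together, the two kinds give explicit rates.

**Theorem 2.** *Let $0<\epsilon\le1/2$.*

*(a) Let $\mathcal F$ be a class of slope functions with values in $[-1,1]$. Suppose it has $\rho$-nets of size at most $(\Gamma/\rho)^\nu$ in empirical $L_2$, for all $\rho\in(0,1]$. Then*
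$$O_{\Gamma,\nu}\Big(\epsilon^{-2\nu/(\nu+2)}\log\frac1{\epsilon\delta}\Big)$$
*bags estimate all the corresponding derivatives simultaneously within $\epsilon$, with probability at least $1-\delta$.*

*(b) Consider networks $f(x)=\sum_k a_k\max(0,w_k^\top x+c_k)$ of any width on the unit ball of $\mathbb R^d$, with $|a_k|,\|w_k\|_2,|c_k|\le1$, and a semilinear loss with $T(y)=y$. The same guarantee holds with $O_d(\epsilon^{-2d/(d+1)}\log\frac1{\epsilon\delta})$ bags. Conversely, for $\epsilon$ small in terms of $d$ and any $N\ge\epsilon^{-2d/(d+1)}$, there are features on which every mechanism with this guarantee leaks $\Omega_d(\epsilon^{-2d/(d+1)})$ bits.*

Take $\epsilon=N^{-1/2-c}$ with $0<c<1/\nu$ in part (a). Then $N^{1-\Omega(1)}$ aggregate labels make the aggregation error negligible against the sampling error $N^{-1/2}$.

Part (a) also applies to the zero-one risks of a class of VC dimension $d$, with $\nu=2d$ [22]. With $n$ bags, minimizing the estimated risk adds only $\tilde O_d(n^{-1/2-1/(2d)})$ to the usual supervised excess risk bound. The bounds for uniformly random bags in [1, 8] decay as $n^{-1/2}$.

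## 5 Conclusion

For any loss and model, curated and random bags together estimate derivatives almost as well as any release of comparable leakage. Two questions remain open. One is whether the bags of Theorem 1 can be constructed efficiently. The other is whether the term $b^2$ in Corollary 1(b) can be reduced to $b\operatorname{polylog}N$.

## A Societal Impact

The results indicate that a platform can offer bag averages alone and still support general models. However, a bound on total leakage does not protect every individual. Some of our bags may be small, and overlapping bags can be subtracted from one another. The constructions should not be read as differentially private.

## B Proof of Theorem 1

We first analyze the random bags.

**Lemma 1.** *If $\omega([N])\le m$ for an integer $m$, Algorithm 1 outputs at most $4m$ disjoint bags. For $y\in[-1,1]^N$ and $\|v\|_\omega<\infty$, the statistic*
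$$\hat v=\sum_{\text{cells }D}\Big(\sum_{j\in D}\frac{v_j\zeta_j}{q_j}\Big)\Big(\sum_{j\in D}\zeta_jy_j\Big)$$
*is computable from their aggregate labels. It has mean $\langle v,y\rangle$ and variance at most $3\|v\|_\omega^2$.*

*Proof.* At most one cell has weight at most $1/2$, so there are at most $2m$ cells. The second factor is a difference of two bag sums. The mean follows from $\mathbb E\zeta_i\zeta_j=q_j1\{i=j\}$.

The variables $\zeta_j^2$ and $\zeta_i\zeta_j$ for $i<j$ are pairwise uncorrelated. Since $\sum_{j\in D}q_j\ge1$, a cell contributes variance at most
$$\sum_{j}\frac{v_j^2}{q_j}+\sum_{i<j}q_iq_j\Big(\frac{|v_i|}{q_i}+\frac{|v_j|}{q_j}\Big)^2\le3\Big(\sum_jq_j\Big)\sum_j\frac{v_j^2}{q_j}=3\,\omega(D)\sum_j\frac{v_j^2}{\omega_j},$$
with all sums over $D$. Singleton cells contribute zero variance, and all other cells have $\omega(D)\le1$. ∎

Until the final step, $\mathcal G$ is a **finite** set of slope vectors, each with a decoder whose mean absolute error is at most $1$ for every $y$.

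Define a probability distribution on $\mathbb Z$ by $\mu(m)=\mu(-1-m)=2^{-m-2}$ for $m\ge0$. It satisfies
$$-\log_2\mu(\lfloor\xi\rfloor)\le2+|\xi|\qquad(\xi\in\mathbb R).\tag{1}$$

**Lemma 2.** *Let $A$ have $r$ rows, all in $\mathcal G$, and let $y\in\{0,1\}^N$ be random. Let $Q$ be a positive integer. If $X'\in Q^{-1}\mathbb Z^r$ is a possibly randomized rounding of $Ay$ with $\|X'-Ay\|_\infty\le1$, then*
$$I(y;R,X')\le b+r(4+\log_2Q).$$

*Proof.* Let $\hat X$ be the estimate of $Ay$ decoded from $R$, so $\mathbb E|X_i'-\hat X_i|\le2$. By (1), $\lfloor X_i'-\hat X_i\rfloor$ has entropy at most $4$. Given this integer and $R$, there are $Q$ possible values of $X_i'$. Now use $I(y;R,X')\le I(y;R)+H(X'\mid R)$. ∎

For $S\subseteq\mathcal G$ with $|S|=r$, let $B_S$ be the matrix with rows $g/32$ for $g\in S$. Define
$$Z_S=B_S[0,1]^N,\qquad U(S)=\operatorname{vol}_r(Z_S),\qquad V(S)=\operatorname{vol}_r(Z_S+[0,1]^r),$$
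with $U(\emptyset)=V(\emptyset)=1$. For any $r\times n$ matrix $B$, the volume of $B[0,1]^n$ is the sum of the absolute values of its $r\times r$ minors [23]. Applying this to $[B_S\ I_r]$ gives
$$V(S)=\sum_{S'\subseteq S}U(S').\tag{2}$$

**Lemma 3.** *If $U(S)\ge U(S')$ for all $S'\subseteq S$, then $|S|\le\min(5b,N)$.*

*Proof.* Let $k=|S|\ge1$. Since $U(S)\ge1$, we have $k\le N$. Draw $X$ uniformly from $Z_S$, and let $t\in[0,1]^N$ be its preimage of least norm. Expand
$$t=\sum_{l=1}^52^{-l}y^{(l)}+2^{-5}t',\qquad y^{(l)}\in\{0,1\}^N,\quad t'\in[0,1]^N.$$
Run the mechanism independently on the five binary vectors, and call the combined output $\mathbf R$. Then $I(X;\mathbf R)\le5b$.

Decode each $B_Sy^{(l)}$ and sum the estimates with weights $2^{-l}$ to obtain $\hat X$. We have
$$32(X-\hat X)=B_St'+\xi,\qquad \mathbb E|\xi_i|\le1 .$$
Let $q$ be the density of the sum of a vector with law $\mu^{\otimes k}$ and an independent uniform point of $Z_S+[0,1]^k$. Splitting $\xi$ into integer and fractional parts shows that
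$$q(B_St'+\xi)\ge\frac1{V(S)}\prod_i\mu(\lfloor\xi_i\rfloor).$$
Gibbs' inequality for the conditional density $x\mapsto32^kq(32(x-\hat X))$, together with (1), gives
$$5b\ge I(X;\mathbf R)\ge\log_2U(S)+5k-3k-\log_2V(S).$$
By (2), $V(S)\le2^kU(S)$, so the right side is at least $k$. ∎

We next replace volume by a potential that also supplies sampling weights. With $a_j$ the columns of $B_S$, set
$$\Sigma_S(\tau)=I_r+\sum_{j:a_j\ne0}\frac{a_ja_j^\top}{\tau_j},\qquad F_S(\tau)=\ln\det\Sigma_S(\tau)+\sum_j\tau_j,\qquad\Phi(S)=\min_\tau F_S(\tau).$$
Here $\tau\ge0$, with $\tau_j>0$ on nonzero columns. The minimum exists because $F_S$ diverges when a weight tends to infinity or the weight of a nonzero column tends to zero.

A minimizer $\tau$ vanishes on zero columns. Writing $\Sigma=\Sigma_S(\tau)$, differentiation gives
$$\tau_j^2=a_j^\top\Sigma^{-1}a_j,\qquad\sum_j\tau_j=\operatorname{tr}(I_r-\Sigma^{-1})\le r.\tag{3}$$

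**Lemma 4.** *If $|S|=r$, then $2\ln V(S)-r\ln(\pi e)\le\Phi(S)\le2\ln V(S)+r$.*

*Proof.* Assume $r\ge1$. Form $\tilde B$ by deleting the zero columns of $B_S$ and appending the $r$ unit vectors, each with weight $1$. Then $\Sigma=\sum_ja_ja_j^\top/\tau_j$ over the columns of $\tilde B$. By (3) and $\Sigma\succeq I_r$, each column satisfies $\|\Sigma^{-1/2}a_j\|_2\le\tau_j$.

For any set $J$ of $r$ columns, Hadamard's inequality gives $|\det\tilde B_J|\le\sqrt{\det\Sigma}\prod_{j\in J}\tau_j$. By Cauchy–Binet,
$$\det\Sigma=\sum_J\frac{(\det\tilde B_J)^2}{\prod_{j\in J}\tau_j}\le\sqrt{\det\Sigma}\;V(S).$$
With (3), this proves the upper bound.

The weights of $\tilde B$ sum to at most $2r$. Thus Cauchy–Schwarz gives $\frac12\sum_j|\langle z,a_j\rangle|\le\sqrt{(r/2)\,z^\top\Sigma z}$ for every $z$. So a translate of $Z_S+[0,1]^r$ lies in the image of the unit ball under $\sqrt{r/2}\,\Sigma^{1/2}$. The unit ball has volume at most $(2\pi e/r)^{r/2}$. Hence $V(S)\le(\pi e)^{r/2}\sqrt{\det\Sigma}$, which proves the lower bound. ∎

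These two lemmas yield the desired decomposition with a large constant. Put $\kappa=640$.

**Lemma 5.** *There are a matrix $A$ with $r\le9\min(5b,N)$ rows from $\mathcal G$ and weights $\tau$ of total at most $r$, such that every $g\in\mathcal G$ can be written as*
$$g=A^\top c+u+v,\qquad \|c\|_2,\ \|u\|_1,\ \|v\|_\tau\le\kappa .$$

*Proof.* Choose $S\subseteq\mathcal G$ maximizing $\Phi(S)-3|S|$. Let $r=|S|$ and $A=32B_S$, and let $\tau$ minimize $F_S$.

To bound $r$, let $S'\subseteq S$ maximize $U$, and put $k=|S'|$. Lemma 3 gives $k\le\min(5b,N)$, and (2) gives $V(S)\le2^rV(S')$. By the choice of $S$ and Lemma 4,
$$3(r-k)\le\Phi(S)-\Phi(S')\le(1+2\ln2)r+k\ln(\pi e)\le2.4r+2.2k .$$
Hence $r\le9k$.

For $g\in S$, take $c$ to be a unit vector. For $g\notin S$, let $\tau'$ minimize $F_{S\cup\{g\}}$. The Schur complement formula gives
$$\Phi(S)+3\ \ge\ \Phi(S\cup\{g\})=F_S(\tau')+\ln(1+\Delta),\tag{4}$$
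where
$$\Delta=\min_c\big(\|c\|_2^2+\|g/32-B_S^\top c\|_{\tau'}^2\big).$$

By Cauchy–Binet, $\ln\det\Sigma_S$ is a log-sum-exp function of the variables $\ln\tau_j$, and so is convex in them. By (3), its partial derivatives in these variables at the minimizer are $-\tau_j$. Therefore
$$F_S(\tau')\ge\Phi(S)+\sum_j\Big[\tau_j'-\tau_j-\tau_j\ln\frac{\tau_j'}{\tau_j}\Big],\tag{5}$$
where the bracket means $\tau_j'$ if $\tau_j=0$.

Every bracket is nonnegative. On $D=\{j:\tau_j'>2\tau_j\}$ it is at least $\frac{1-\ln2}2\tau_j'\ge0.15\,\tau_j'$. Thus (4) and (5) imply $\tau'(D)\le20$ and $\Delta\le e^3-1<20$.

Take the minimizing $c$ and put $\rho=g/32-B_S^\top c$. Then $\|c\|_2^2\le20$, and
$$\|\rho1_D\|_1\le\sqrt{\tau'(D)}\,\|\rho\|_{\tau'}\le20,\qquad\|\rho1_{D^c}\|_\tau^2\le2\|\rho\|_{\tau'}^2\le40 .$$
Set $u=32\rho1_D$ and $v=32\rho1_{D^c}$. ∎

We now reduce $\|u\|_1$ to nearly $2$. If this were impossible, many of the vectors $u$ would have large, almost disjoint parts, and the mechanism could not be informative about all of them.

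**Lemma 6.** *With $A$ as in Lemma 5, there are weights $\omega$ of total $O(b/\eta^6)$ such that every $g\in\mathcal G$ can be written as*
$$g=A^\top c+u'+v',\qquad\|c\|_2\le\kappa,\quad\|u'\|_1\le2+\eta,\quad\|v'\|_\omega\le\eta .$$

*Proof.* Fix a decomposition from Lemma 5 for every $g$. Let $Q=\lceil8\kappa^{3/2}/\eta\rceil$ and $\omega^0=Q^2\tau$. At step $t$, look for $g_t=A^\top c_t+u_t+v_t\in\mathcal G$ such that
$$m_t:=\tfrac12\|u_t1_{D_t}\|_1>1+\eta/2,\qquad\text{where } D_t=\{j:|u_{t,j}|>\omega_j^{t-1}\}.$$
If there is one, set $\omega^t=\omega^{t-1}+Q|u_t|$ coordinatewise. Otherwise stop.

Suppose $L\ge1$ steps succeed. We bound $L$. Since $\omega^{t-1}(D_t)\le\kappa$,
$$\tau(D_t)\le\kappa/Q^2,\qquad\sum_{s<t}\|u_s1_{D_t}\|_1\le\kappa/Q.\tag{6}$$
In particular, the overlaps $o_t=\sum_{s>t}\|u_t1_{D_s}\|_1$ have average at most $\kappa/Q$.

The sets $D_t'=D_t\setminus\bigcup_{s>t}D_s$ are disjoint. With independent uniform signs $\sigma_t$, define
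$$z_t=\tfrac12\operatorname{sign}(u_t)1_{D_t'},\qquad y^0=\tfrac12\sum_t1_{D_t'},\qquad y=y^0+\sum_t\sigma_tz_t\in\{0,1\}^N .$$
Round each coordinate of $Ay$ independently and without bias to an adjacent multiple of $1/Q$, obtaining $X'$. By Lemma 2,
$$I(\sigma;R,X')\le b':=b+r(4+\log_2Q)=O(b/\eta).$$

Let $\psi_t$ be the decoder for $g_t$, and form the statistic
$$Y_t=\psi_t(R)-c_t^\top X'-\langle u_t+v_t,y^0\rangle-\sum_{s<t}\sigma_s\langle u_t,z_s\rangle .$$
The difference $Y_t-\sigma_tm_t$ is the sum of four terms.

- The term $\psi_t(R)-\langle g_t,y\rangle$ has mean absolute value at most $1$.
- The term $c_t^\top(Ay-X')$ has second moment at most $\kappa^2/(4Q^2)$.
- The term $\sum_s\sigma_s\langle v_t,z_s\rangle$ has second moment at most $\frac14\sum_s\tau(D_s')\|v_t1_{D_s'}\|_\tau^2\le\kappa^3/(4Q^2)$, by (6).
- The term $\sigma_t(\langle u_t,z_t\rangle-m_t)+\sum_{s>t}\sigma_s\langle u_t,z_s\rangle$ has absolute value at most $o_t$.

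Consequently,
$$\frac1L\sum_t\mathbb E|Y_t-\sigma_tm_t|\le1+\frac{2\kappa^{3/2}}Q\le1+\frac\eta4 .\tag{7}$$

The statistic $Y_t$ depends only on $(R,X',\sigma_{<t})$. Let $d_t$ be the total variation distance between the laws of this triple given $\sigma_t=1$ and given $\sigma_t=-1$. Since $|Y-m_t|+|Y+m_t|\ge2m_t$ for every real $Y$,
$$\mathbb E|Y_t-\sigma_tm_t|\ge m_t(1-d_t)\ge(1+\eta/2)(1-d_t).$$
Comparing with (7), the average of $d_t$ is at least $\eta/6$.

Pinsker's inequality gives $d_t^2\le2I(\sigma_t;R,X'\mid\sigma_{<t})$, so $\sum_td_t^2\le2b'$ by the chain rule. Hence $L\le72b'/\eta^2$.

The process therefore stops, at weights $\omega^*$ of total at most $Q^2r+72Q\kappa b'/\eta^2=O(b/\eta^4)$. For $g=A^\top c+u+v$, put
$$D=\{j:|u_j|>\omega_j^*\},\qquad u'=u1_D,\qquad v'=v+u1_{D^c}.$$
The stopping rule gives $\|u'\|_1\le2+\eta$. Also $\|u1_{D^c}\|_{\omega^*}^2\le\|u\|_1\le\kappa$, so $\|v'\|_{\omega^*}\le2\kappa$. Take $\omega=(2\kappa/\eta)^2\omega^*$. ∎

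It remains to turn the rows of $A$ into bags.

**Lemma 7.** *There are $O(b\log(2N/\eta))$ curated bags whose indicators span a space $W$ such that $A^\top c$ is within $\ell_1$ distance $\eta$ of $W$ whenever $\|c\|_2\le\kappa$.*

*Proof.* Assume $r\ge1$, and now let $Q=\lceil\kappa N\sqrt r/\eta\rceil$. Choose a maximal set $J$ of columns of $A$ whose subset sums are pairwise at $\ell_\infty$ distance at least $1/Q$. For $y$ uniform on $\{0,1\}^J$ and zero elsewhere, $\lfloor QAy\rfloor/Q$ determines $y$. By Lemma 2 and the bounds on $r$,
$$|J|\le b+r(4+\log_2Q)=O(b\log(2N/\eta)).$$

For $j\notin J$, two subset sums of $J\cup\{j\}$ are closer than $1/Q$, and exactly one of the two subsets contains $j$. Hence $A=A_JC+E$, where $C$ has entries in $\{0,\pm1\}$ and $E$ has entries smaller than $1/Q$ in absolute value. We use the same coefficients for equal columns. The rows of $C$ then give $2|J|$ curated bags, as in Proposition 2. Finally, $\|E^\top c\|_1\le N\kappa\sqrt r/Q\le\eta$. ∎

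**Proof of Theorem 1.** Lemmas 6 and 7 provide, for any finite set of slope vectors with $\operatorname{err}<1$, a pair $(W,\omega)$ such that each of them can be written as
$$g=w+u+\operatorname{diag}(\sqrt\omega)\,z,\qquad w\in W,\quad\|u\|_1\le2+2\eta,\quad\|z\|_2\le\eta.\tag{8}$$
The bounds on the number of bags and on the total weight do not depend on the finite set. There are finitely many possible spaces $W$, and $\omega$ ranges over a compact set. For fixed $g$, the pairs satisfying (8) form a closed set, because $u$ and $z$ range over compact sets. By the finite intersection property, one pair works for all slope vectors with $\operatorname{err}<1$.

For an arbitrary slope vector $g$, apply (8) to $g/\lambda$ and let $\lambda\downarrow\operatorname{err}(g)$ along a subsequence on which the decompositions converge. This gives
$$g=w+u+v,\qquad w\in W,\quad\|u\|_1\le(2+2\eta)\operatorname{err}(g),\quad\|v\|_\omega\le\eta\operatorname{err}(g).$$
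Using the curated bags and $\mathsf{RandomBags}(\omega)$, define
$$\hat\theta_g=\langle w,y\rangle+\hat v+\tfrac12\sum_ju_j .\tag{9}$$
Its bias is at most $\|u\|_1/2\le(1+\eta)\operatorname{err}(g)$ in absolute value. By Lemma 1, its standard deviation is at most $2\eta\operatorname{err}(g)$.

The root mean square error is thus at most $(1+3\eta)\operatorname{err}(g)$. By Chebyshev's inequality, the error is at most $(1+5\eta)\operatorname{err}(g)$ with probability at least $3/4$. Hoeffding's inequality then gives the claim about medians. Running the argument with $\eta/5$ in place of $\eta$ completes the proof. ∎

## C Proofs of the Corollaries and Proposition 3

**Proof of Corollary 1.** For (a), apply Theorem 1 to each net element with failure probability $\delta/P$. Passing to the nearest net element adds at most $\eta\epsilon$.

For (b), measure distances between label vectors by $\sup_{g\in\mathcal G}|\langle g,y-y'\rangle|$. Let $\mathcal N$ be a maximal set with pairwise distances greater than $2\epsilon$. Its elements can be decoded from $R$ with probability at least $1/2$, so Fano's inequality gives $\log_2|\mathcal N|\le2(b+1)$. Releasing the nearest point $y^*\in\mathcal N$ is a mechanism with leakage $O(b)$ and error at most $2\epsilon$ on $\mathcal G$. Apply Theorem 1 to it with $\eta=1$.

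For each pair in $\mathcal N$ at distance greater than $12\epsilon$, fix a witness $g\in\mathcal G$. With $O(b+\log(1/\delta))$ repetitions, all witnesses are estimated within $4\epsilon$, with probability at least $1-\delta$. Output any $y'\in\mathcal N$ that agrees with all these estimates within $6\epsilon$. The point $y^*$ qualifies, so $y'$ is within $12\epsilon$ of $y^*$ and within $14\epsilon$ of $y$. Use $\langle g,y'\rangle$ as the estimate for $g$. ∎

**Proof of Corollary 2.** Choose an affine basis $t_0,\dots,t_{K'}$ from the range of $T$, where $K'\le K$, and write
$$T(y)=t_0+\sum_{k\ge1}\lambda_k(y)(t_k-t_0).$$
Aggregate labels determine the bag sums of each $\lambda_k$. Restrict the mechanism to two labels with transforms $t_0$ and $t_k$. The resulting binary mechanism has leakage at most $b$. Its error on the slope vector $(\langle G(x_j),t_k-t_0\rangle)_j$ is at most the original error on the derivative. Applying Proposition 2 for each $k$ proves the exact claim.

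If the range is compact, choose the basis to span a simplex of maximal volume. Cramer's rule then gives $|\lambda_k|\le1$. On label vectors in $[-1,1]^N$, the estimator (9) has the same variance bound and bias at most $\frac32\|u\|_1$. Apply it to $(\lambda_k(y_j))_j$ with $\eta=1$, and sum over $k$. ∎

**Proof of Proposition 3.** For (a), some set of at least $2^N/(N+1)^n\ge2^{5N/6}$ label vectors shares the same aggregate labels. A Hamming ball of radius $N/4$ has at most $2^{0.82N}$ points. So two of these vectors, $y$ and $y'$, differ in more than $N/4$ places. Take $g=(y-y')/N$.

In contrast, release $b$ independent uniform indices $j$ with their labels. This leaks at most $b$ bits. The average of $Ng_jy_j$ is unbiased and has variance at most $1/b$.

For (b), symmetry gives zero error on the indicator of every set of size $N/2$. These indicators span $\mathbb R^N$, so the error vanishes on every vector. The leakage is then $N$, which requires $n\log_2(N+1)\ge N$. ∎

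## D Proof of Theorem 2

**Part (a).** Put $\rho=\epsilon^{2/(\nu+2)}$. Round the positive and negative parts of each function in a $\rho$-net to $\lceil\log_2(1/\rho)\rceil$ binary digits. Each digit defines a curated bag. Every $s\in\mathcal F$ is within empirical $L_2$ distance $2\rho$ of the span of these bags. Its slope vector therefore has a residual $v$ with $\|v\|_2^2\le4\rho^2/N$.

Apply Lemma 1 with $\omega_j=m/N$ and $m=\lceil192\rho^2/\epsilon^2\rceil$. The variance is at most $\epsilon^2/16$. With probability at least $1-\delta$, medians over $O_{\Gamma,\nu}(\log\frac1{\epsilon\delta})$ repetitions are accurate within $\epsilon/2$ on an entire $\epsilon/2$-net. Using the nearest net element gives accuracy $\epsilon$ on $\mathcal F$. The bag count follows from $\rho^{-\nu}=\rho^2/\epsilon^2=\epsilon^{-2\nu/(\nu+2)}$.

**Part (b), upper bound.** Each slope function is a combination, with coefficients in $[-1,1]$, of a halfspace indicator $1_H$ and its products with the $d$ coordinates of $x$. We use the packing lemma [22, 24]. It states that if a set system has $O(m^d)$ traces on any $m$ points, then any subfamily with pairwise symmetric differences larger than $\rho^2N$ has size $O(\rho^{-2d})$. Halfspaces in $\mathbb R^d$ satisfy the hypothesis. Part (a) therefore applies with $\nu=2d$ and accuracy $\epsilon/(d+1)$.

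**Part (b), lower bound.** Let $m$ be a large $d$-th power, and let $p_1,\dots,p_m$ be a cubic grid in the unit ball with spacing $h=m^{-1/d}/\sqrt d$. Draw $H=\{x:w^\top x+c>0\}$ with $w$ uniform on the sphere and $c$ uniform on $[-1,1]$. It separates $p_i$ from $p_j$ with probability $\gamma_d\|p_i-p_j\|_2$, where $\gamma_d>0$ depends only on $d$.

Let $\sum_iz_i=0$. Using $\sqrt\pi\,|a|=\int_0^\infty(1-e^{-a^2/t^2})\,dt$, we get
$$\mathbb E\Big(\sum_iz_i1_H(p_i)\Big)^2=-\frac{\gamma_d}2\sum_{i,j}z_iz_j\|p_i-p_j\|_2=\frac{\gamma_d}{2\sqrt\pi}\int_0^\infty\sum_{i,j}z_iz_je^{-\|p_i-p_j\|_2^2/t^2}\,dt .$$
The Gaussian kernel is positive semidefinite for every $t$. When $t/h$ is below a constant depending on $d$, its off-diagonal row sums are at most $1/2$. The expectation is therefore $\Omega_d(h\|z\|_2^2)$.

By the Gilbert–Varshamov bound and pigeonholing on weight, $\{0,1\}^m$ contains at least $2^{m/6}$ words of equal weight with pairwise Hamming distances at least $m/4$. Take $\lfloor N/m\rfloor$ copies of each grid point and label them by such a word. Give any remaining examples the label $0$.

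The derivative in the bias of a unit with outer weight $1$ has slope function $-1_H$. Applying the bound above to the difference of two words shows that they differ in some derivative by at least $c_dm^{-1/2-1/(2d)}$, where $0<c_d\le1$.

Choose $m$ as the largest $d$-th power for which this exceeds $2\epsilon$. Then $m\le N$ and $m=\Omega_d(\epsilon^{-2d/(d+1)})$. An $\epsilon$-accurate release identifies the word with probability at least $1/2$. By Fano's inequality, its leakage is at least $m/12-1$. ∎
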